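\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\usepackage[margin=1in]{geometry}
\newtheorem{prob}{Problem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\lrt}{\texttt{LRT}}
\newcommand{\crt}{\texttt{CRT}}

\begin{document}
\title{Labeled Rubik Tables Have Approximation Threshold $5/2$\\ under the Small Set Expansion Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Rubik Table is an $n\times n$ array of items that is rearranged by shuffles, each of which permutes one row or one column arbitrarily. Szegedy and Yu showed that $2n$ shuffles sort any table by color and that $3n$ shuffles sort it by label. They asked for algorithms that minimize the number of shuffles for a given table, and for the complexity of doing so.

We prove that exact minimization is NP-hard in both settings. For every fixed $\varepsilon>0$, we give a polynomial-time algorithm that comes within a factor $5/2+\varepsilon$ of the optimum on every table, colored or labeled.

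Our main result is a matching lower bound: assuming the Small Set Expansion Hypothesis, the labeled problem is NP-hard to approximate within $5/2-\varepsilon$. Under the same hypothesis, the colored problem is NP-hard to approximate within $3/2-\varepsilon$. The Unique Games Conjecture alone gives hardness within $2-\varepsilon$ for the labeled problem.
\end{abstract}

\section{Introduction}
When objects are packed tightly, as in automated warehouses or dense robot fleets, it is convenient to plan with operations that rearrange a whole group of objects at once. The Rubik Table of Szegedy and Yu \cite{SY} is a simple model of such planning. Items fill an $n\times n$ table, and a \emph{shuffle} reorders a single row or column at will. Any table can be sorted by color with $2n$ shuffles and by label with $3n$ shuffles. These bounds drive algorithms for stack rearrangement \cite{SY}, multi-robot path planning \cite{GY}, and sliding-tile puzzles \cite{GoY}.

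The bounds do not adapt to the table at hand, which may need far fewer shuffles. The first open question of \cite{SY} asks for algorithms that minimize the number of shuffles, and suggests that the task is intractable. To our knowledge, no hardness result has been published, nor any constant-factor guarantee that holds for all tables. For labeled tables we determine how much is possible, assuming the Small Set Expansion Hypothesis (SSEH) \cite{RS} and $\mathrm P\ne\mathrm{NP}$: every ratio above $5/2$ can be achieved in polynomial time, and no ratio below it can.

The constant arises as $1+1+\frac12$. In the tables that we construct, a hidden solution shuffles about $N/2$ rows and $N/2$ columns, once each. Every shuffle picks up some items and delivers others. Because groups of rows and groups of columns alternate, the same shuffles also carry about $N/2$ items each way between one special row and one special column. When the hidden solution is absent, one pass of $N$ shuffles is needed for picking up and a second for delivering. Moreover, each pass consists of parallel lines. The alternation is lost, and the special traffic costs another $N/2$ shuffles.

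The three-phase routing of \cite{SY} is closely related to the rearrangeability of three-stage switching networks \cite{Benes}. Finding optimal solutions is known to be NP-hard for Rubik's Cubes \cite{DER} and for versions of stack rearrangement \cite{Geft}, whose moves are quite different from shuffles. The link between handling an object twice and feedback vertex sets appears in tabletop rearrangement \cite{Han}, and covering cells with separate budgets of rows and columns appears in memory repair \cite{KF}. Our two gap reductions start from theorems of Manurangsi \cite{Man} and Svensson \cite{Sve}. The latter assumes the Unique Games Conjecture (UGC) \cite{Khot}, which follows from SSEH. A proof of UGC has been announced \cite{OAI}, but we keep it as an explicit assumption.

We also borrow several standard ideas. Identifying a large forced set from a few guesses goes back to Kleitman and Winston \cite{KW}. Breaking each rotation class of binary strings at one point is familiar from work on de Bruijn graphs \cite{Myk}. The use of character sums to build sparse pseudorandom structures is as in, e.g., \cite{AGHP}.

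The main contributions, for every fixed $\varepsilon>0$, are:
\begin{itemize}
\item Assuming SSEH, the minimum number of shuffles is NP-hard to approximate within $5/2-\varepsilon$ for labeled tables, and within $3/2-\varepsilon$ for colored tables (Theorem~\ref{t:main}).
\item A deterministic polynomial-time algorithm achieves ratio $5/2+\varepsilon$ on all labeled and colored tables (Theorem~\ref{t:alg}).
\item Both exact problems are NP-hard, unconditionally (Theorem~\ref{t:np}). Assuming UGC, the labeled problem is NP-hard to approximate within $2-\varepsilon$ (Theorem~\ref{t:ug}).
\end{itemize}

Sec.~\ref{s:pre} defines the problems and provides two routing primitives. Sec.~\ref{s:alg} presents the algorithm. Sec.~\ref{s:lb}, which does not depend on Sec.~\ref{s:alg}, proves the lower bounds. Sec.~\ref{s:con} lists open questions.

\section{Preliminaries}\label{s:pre}
\subsection{Optimal Rubik Table Problems}
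A \emph{line} is a row or a column of an $n\times n$ table. A shuffle permutes the items of one line.

\begin{prob}[Optimal labeled Rubik Table problem, \lrt]
Given a permutation $\pi$ of the cells, find a shortest sequence of shuffles that takes the item in each cell $u$ to its target $\pi(u)$.
\end{prob}

\begin{prob}[Optimal colored Rubik Table problem, \crt]
Given a table with $n$ items of each type $1,\dots,n$, find a shortest sequence of shuffles after which each column $j$ holds the items of type $j$.
\end{prob}

In \lrt, a cell $u$ is \emph{fixed} if $\pi(u)=u$ and \emph{misplaced} otherwise. In \crt, a cell is misplaced if the type of its item differs from its column. The \emph{colored version} of $\pi$ gives each item its target column as its type. Every solution for $\pi$ also solves the colored version.

A \emph{cover} is a set of lines containing all misplaced cells. The lines shuffled by any solution form a cover. We write $r_i=r_i(\pi)$ for the number of items in row $i$ with targets in other rows. This is also the number of items that must enter row $i$. The number $c_j=c_j(\pi)$ is defined likewise for column $j$. A column shuffle takes at most one item out of a given row and brings at most one in.

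Statements about \lrt{} remain true when transposed. Permutations compose from right to left, and $x^+=\max(x,0)$.

\subsection{Two Routing Primitives}
The first primitive is a local form of the argument in \cite{SY}. It uses K\H{o}nig's theorem that a regular bipartite multigraph decomposes into perfect matchings.

\begin{lemma}[Local three-phase routing]\label{l:three}
Let $A$ be a set of rows containing all misplaced cells of $\pi$, and let $Q$ be a set of at least $\max_i r_i$ columns. Then $\pi$ can be realized by shuffling the rows $A$, the columns $Q$, and the rows $A$ again. Items in fixed cells outside $Q$ never move.
\end{lemma}
\begin{proof}
In each row $i\in A$, select the $r_i$ departing items and $|Q|-r_i$ other items lying in $Q$. Join the source row of each selected item to its target row. This gives a $|Q|$-regular bipartite multigraph, which we decompose into perfect matchings indexed by $Q$. The first phase puts each selected item in the column of its matching, permuting only cells that lie in $Q$ or hold departing items. After the second phase every item is in its target row, and the third phase finishes.
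\end{proof}

A \emph{hub of order $d$} is a $2d\times2d$ subtable $Z$. Its rows and columns are the \emph{hub lines}. By Lemma~\ref{l:three}, any permutation of $Z$ takes $6d$ shuffles that move only items in $Z$.

\begin{lemma}[Exchange with a hub]\label{l:hub}
Let $Z$ be a hub of order $d$ and $G$ a set of non-hub rows. Let $S$ be a set of at most $d^2$ cells in these rows, with at most $d$ in any row or hub column. For any injection $\phi:S\to Z$, we can swap the contents of $s$ and $\phi(s)$ for all $s\in S$, with no other net effect, in $|G|+16d$ shuffles. A permutation acting within the rows of $G$ and fixing all cells of hub columns can be applied beforehand at no extra cost.
\end{lemma}
\begin{proof}
Assign a hub column to each $s\in S$, so that cells in the same row get different columns and no column is assigned more than $2d$ times. First give each cell that lies in a hub column its own column. Then treat the others greedily. At any step, fewer than $d$ columns are taken in the current row and at most $d/2$ are full, so a choice exists.

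Let $s^*$ be the cell in the row of $s$ and the assigned column. Choose distinct cells $\phi_0(s)\in Z$ in the assigned columns. Shuffle the hub columns to swap each $\phi_0(s)$ with $s^*$. Shuffle the rows $G$ to swap each $s^*$ with $s$. Shuffle the hub columns to swap $\phi_0(s)$ with $s^*$ again whenever $s^*\ne s$. This performs the exchange for $\phi_0$ in $|G|+4d$ shuffles. Permuting $Z$ before and afterwards replaces $\phi_0$ by $\phi$ and costs $12d$.

All shuffles preceding those of $G$ move only items in hub columns. The additional permutation commutes with them and can be merged into the shuffles of $G$.
\end{proof}

\subsection{Hardness Assumptions}
SSEH asserts that for every $\eta>0$ there is a $\delta>0$ for which the following is NP-hard: given a regular weighted graph, decide whether some set containing a $\delta$ fraction of the vertices has edge expansion at most $\eta$, or all such sets have expansion at least $1-\eta$. We use SSEH and UGC only through two known consequences.

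\begin{theorem}[Manurangsi {\cite[Lemma 4]{Man}}]\label{t:man}
Assume SSEH. For every $\eta>0$, it is NP-hard to distinguish the following two cases for a hypergraph.

\emph{Yes:} the vertices can be split into two equal halves, each of which entirely contains at least a $\frac12-\eta$ fraction of the hyperedges.

\emph{No:} every set of at most half the vertices entirely contains at most an $\eta$ fraction of the hyperedges.
\end{theorem}

\begin{theorem}[Svensson {\cite[Theorem 1.1]{Sve}}]\label{t:sve}
Assume UGC. For every $\eta>0$, it is NP-hard to distinguish digraphs on $q$ vertices whose smallest feedback vertex set has size at most $\eta q$ from those in which it has size at least $(1-\eta)q$.
\end{theorem}

\section{An Approximation Algorithm for Rubik Table Problems}\label{s:alg}
\begin{theorem}[Ratio $5/2+\varepsilon$ for \lrt{} and \crt]\label{t:alg}
For every fixed $0<\varepsilon<1$, both \lrt{} and \crt{} can be approximated within a factor $5/2+\varepsilon$ in deterministic time $n^{O(1/\varepsilon^2)}$.
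\end{theorem}

Fix an optimal solution. Let it have $a$ row shuffles and $b$ column shuffles, and put $t=a+b$. A line is \emph{used} if this solution shuffles it. For a constant $0<\gamma<1$, set
\[
\Delta=\lfloor\gamma^2t\rfloor,\qquad d=\lceil\sqrt{\Delta t}\,\rceil,\qquad\text{so that}\quad \Delta\le d\le2\gamma t .
\]
The algorithm guesses $a$, $b$, and a set of used lines covering the dense part of the instance. It extends this set to a cover by linear programming, and then applies one of two schedules or their transposes. All constants in $O(d)$ terms are absolute.

\subsection{The Core of an Optimal Solution}
Given a set of lines called the \emph{core}, a misplaced cell is \emph{loose} if it lies on no core line.

\begin{lemma}[Finding a core]\label{l:core}
Given $t$, one can list $n^{O(1/\gamma^2)}$ candidate cores, one of which consists of used lines and leaves at most $d$ loose cells in each line and at most $d^2$ in total.
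\end{lemma}
\begin{proof}
Start with an empty core. While some unused line has more than $\Delta$ loose cells, select it and add to the core all lines that cross it at misplaced cells. The added lines are used, and more than $\gamma^2t$ of them are new. Hence at most $1/\gamma^2$ lines are selected. Finally, add all lines that still have more than $\Delta$ loose cells. These are used too.

Now every line has at most $\Delta$ loose cells. Since the used lines form a cover, there are at most $\Delta t\le d^2$ loose cells. The core is determined by the selected lines, which can be enumerated.
\end{proof}

Fix this core, with rows $A_0$ and columns $B_0$. Put $a_0=|A_0|\le a$ and $b_0=|B_0|\le b$. Call a fixed cell on a core line \emph{row-first} or \emph{column-first} according to the first shuffle of the optimal solution whose line contains it.

\begin{lemma}[Capacity inequalities]\label{l:cap}
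In \lrt, for all rows $i$ and columns $j$,
\begin{equation}\label{e:cap}
\begin{aligned}
r_i+\#\{\text{column-first cells in row }i\}&\le b,\\
c_j+\#\{\text{row-first cells in column }j\}&\le a .
\end{aligned}
\end{equation}
In \crt, one can compute from the core a permutation $\pi$ that sorts the table, has the same loose cells, and satisfies \eqref{e:cap} with respect to the optimal colored solution.
\end{lemma}
\begin{proof}
Consider \lrt. Just before a column shuffle, exactly one item lies in both that column and row $i$. Each item that must leave row $i$ plays this role for some column shuffle. So does the item of each column-first cell in row $i$. These items are distinct, which gives the first inequality. The second is its transpose.

For \crt, let $\pi$ fix every correctly colored cell, except those that lie on a core line and whose row holds a second item of the same type. To each remaining cell $(i,j)$, send an item of type $j$ from another cell of row $i$ if there is one. Complete $\pi$ arbitrarily, respecting types. This creates no further fixed cells, and the loose cells are unchanged.

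Now $c_j$ is the number of wrongly colored items in column $j$. A row shuffle lowers this number by at most one, and the first shuffle of a row-first cell in column $j$ does not lower it. This gives the second inequality.

Next, $r_i$ is the number of types absent from row $i$. For each absent type, some column shuffle must end with an item of that type in its cell of row $i$. The same holds for the type of a column-first cell of row $i$. Otherwise, the row's only item of that type would leave at the first shuffle of this cell and never be replaced. Each column shuffle accounts for one type, which gives the first inequality.
\end{proof}

From here on we route the permutation $\pi$, and the two problems need no separate treatment.

\subsection{Two Shuffle Schedules}
For a cover with rows $A\supseteq A_0$ and columns $B\supseteq B_0$, put $x=|A|-a$ and $y=|B|-b$. Define
\begin{align*}
E_1&=2x+2y^++(a_0-x)^+, & E_2&=2\max(x,a_0)+2y+(-y)^+,\\
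E_1'&=2y+2x^++(b_0-y)^+, & E_2'&=2\max(y,b_0)+2x+(-x)^+ .
\end{align*}
The \emph{excess} $E$ of the cover is the least of these four numbers.

\begin{lemma}[Routing with a given cover]\label{l:route}
Given $a$, $b$, the core, and a cover containing the core with excess $E$, a solution of length at most $2t+E^++O(d)$ can be found in polynomial time.
\end{lemma}
\begin{proof}
By transposition it suffices to treat $E_1$ and $E_2$. Put $P=A\setminus A_0$ and $h=\max(|P|,a)+d$. The two lengths to be achieved, up to $O(d)$, are
\begin{align*}
2t+E_1&=2a_0+2\max(|B|,b)+|P|+\max(|P|,a),\\
2t+E_2&=2a_0+2|B|+2\max(|P|,a)+(b-|B|)^+ .
\end{align*}
Table~\ref{tab} outlines the corresponding Schedules I and II.

\begin{table}[ht]
\begin{tabularx}{\textwidth}{llX}
\hline
1.&Core rows:&Shuffle $A_0$ to bring departing items into the columns $B$, as far as possible.\\\hline
2.&Columns:&Shuffle $B$ to gather the items that change column in a set $H\supseteq P$ of $h$ rows.\\\hline
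3.&Schedule I:&Exchange items with a hub through the rows $P$, then $H\setminus P$, then $P$.\\
&Schedule II:&Shuffle the rows $H$, some columns outside $B$, and the rows $H$.\\\hline
4.&Delivery:&Shuffle $B$ and then $A_0$.\\\hline
\end{tabularx}
\caption{The two schedules.}\label{tab}
\end{table}

We first dispose of tables with too little room. By \eqref{e:cap} and Lemma~\ref{l:three}, we can always find solutions of lengths at most $2n+a$ and $2n+b$. If $n<\max(|B|,b)+4d$ or $n<h+4d$, one of these has length at most $2t+\min(E_1,E_2)^++10d$. If $n<h+a_0$, the second has length at most $2t+E_2+2d$. So assume $n\ge\max(|B|,b,h)+4d$, and for Schedule II assume also $n\ge h+a_0$.

For Schedule I, enlarge $B$ to $\max(|B|,b)$ columns. In both schedules, let $w=(b-|B|)^+$. Thus $w=0$ in Schedule I.

\medskip\noindent\emph{Core rows.} Choose a set $F$ of fixed cells in $A_0\times B$ with two properties. Each row $i\in A_0$ has at most $b-r_i$ fixed cells in the columns $B$ that are not in $F$. Each column $j\in B$ has at most $a-c_j$ cells of $F$. By \eqref{e:cap}, the row-first cells of $A_0\times B$ form such a set, so one can be found by a flow computation.

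For $i\in A_0$, let $S_i$ consist of the cells of $\{i\}\times B$ that are misplaced or in $F$. Then $|S_i|\ge|B|-b+r_i\ge r_i-w$. Add at most $w$ misplaced cells of row $i$ from outside $B$ so that $|S_i|\ge r_i$.

We now modify $\pi$ to a permutation $\mu$. Consider the items that change row. Whenever such an item has its source in a row $i\in A_0$ but outside $S_i$, give it a new source in $S_i$, keeping the sources of these items distinct. Do the same for their targets. In each row $i\in A_0$, let $\mu$ fix the cells outside $S_i$ and match the remaining sources and targets in $S_i$ arbitrarily. On all other items, $\mu$ agrees with $\pi$. Then $\pi=\sigma'\mu\sigma$, where $\sigma$ and $\sigma'$ act within the rows of $A_0$.

In a column $j\in B$, every cell misplaced under $\mu$ is misplaced under $\pi$ or lies in $F$. Every item that $\pi$ moves to another cell of column $j$ has kept its source and target. Hence
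\[
c_j(\mu)\le c_j(\pi)+\#\{\text{cells of }F\text{ in column }j\}\le a\le h.
\]
Let $O$ be the set of cells outside the columns $B$ that are misplaced under $\mu$. It consists of at most $w$ cells in each row of $A_0$, together with loose cells in the rows $P$. Therefore $|O|\le a_0w+d^2\le h(w+d)$.

\medskip\noindent\emph{Columns.} Choose a set $H\supseteq P$ of $h$ rows, disjoint from $A_0$ in Schedule II. In each column of $B$, select $h$ items, including all those that $\mu$ takes out of the column. Also select the items that $\mu$ brings into $B$ from outside. Join the source column of each selected item to its target column, treating all columns outside $B$ as one vertex.

In this bipartite multigraph, each column of $B$ has degree $h$ on both sides. The outside vertex has equal degrees on the two sides, at most $|O|$. Split it into $w+d$ vertices per side, each of degree at most $h$, and add dummy edges among them to make the graph $h$-regular. Decompose the graph into perfect matchings indexed by $H$.

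For $j\in B$, let $\tau$ put the item of matching $i$ with source column $j$ into cell $(i,j)$. Let $\tau'$ take cell $(i,j)$ to the target of the item of matching $i$ with target column $j$. The unselected items of column $j$ are placed outside $H$ by $\tau$ and taken from there to their targets by $\tau'$. Both maps act within the columns of $B$, and $\mu=\tau'\nu\tau$, where:
\begin{itemize}
\item $\nu$ fixes every cell outside $(H\times B)\cup O$;
\item an item that $\nu$ moves from $H\times B$ to $H\times B$ stays in its row;
\item each row of $H\times B$ sends at most $w+d$ items to $O$, and receives equally many.
\end{itemize}
The maps $\sigma,\tau,\tau',\sigma'$ cost $2a_0+2|B|$ shuffles. It remains to realize $\nu$.

\medskip\noindent\emph{Schedule I.} Here $O$ consists of loose cells in the rows $P$. Let $J$ be the set of cells of $H\times B$ that receive items from $O$. Let $\lambda$ act within the rows of $H\times B$, agreeing with $\nu$ on items that stay in $H\times B$ and putting the other items on $J$. After $\lambda$, only the cells of $O\cup J$ need attention, and each cell of $J$ awaits an item from $O$. There are at most $2d^2$ such cells, at most $2d$ per row, and at most $d$ per column outside $B$.

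Take a hub of order $2d$ avoiding the rows $H$ and the columns $B$. Apply Lemma~\ref{l:hub} three times.
\begin{enumerate}
\item In the rows $P$, perform $\lambda$ and move the items on $O\cup J$ into the hub.
\item In the rows $H\setminus P$, perform $\lambda$ and swap each cell of $J$ with the hub cell holding the item it awaits.
\item In the rows $P$, swap each cell of $O\cup J$ with the hub cell holding the item it awaits.
\end{enumerate}
The hub now holds its own items again, and $12d$ shuffles restore their order. Thus $\nu$ costs $|P|+h+O(d)$, and the total is $2t+E_1+O(d)$.

\medskip\noindent\emph{Schedule II.} The misplaced cells of $\nu$ lie in the rows $A_0\cup H$, and $r_i(\nu)\le w+2d$ for all $i$. Apply Lemma~\ref{l:three} with $w+2d$ columns outside $B$. The cells of $A_0\times B$ are fixed by $\nu$, so the resulting shuffles of $A_0$ do not move them. These shuffles therefore commute with $\tau$ and $\tau'$ and can be merged into $\sigma$ and $\sigma'$. The total is $2a_0+2|B|+2h+w+2d=2t+E_2+4d$.
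\end{proof}

\subsection{Choosing the Cover}
\begin{lemma}[A cover with small excess]\label{l:cover}
Given $a$, $b$, and the core, a cover containing the core with excess at most $t/2$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Find weights in $[0,1]$ on the lines such that core lines have weight $1$, the two lines through each misplaced cell have total weight at least $1$, and the rows and columns have total weights at most $a$ and $b$, respectively. The used lines show that this linear program is feasible.

For $\theta\in(0,1)$, the rows of weight greater than $\theta$ and the columns of weight at least $1-\theta$ form a cover containing the core. There are $O(n)$ such covers. For uniform $\theta$, the expectations of $x$ and $y$ are both at most zero. We show that one of these covers has excess at most $t/2$.

If some cover has $x,y\le0$, then $E_1\le a_0\le a$ and $E_1'\le b_0\le b$, and we are done. Otherwise, move the mean of the points $(x,y)$ in direction $(-1,-1)$ to the boundary of their convex hull. This shows that the segment between two of the points meets the quadrant $x,y\le0$. The two points must have the form $(-\xi,y_1)$ and $(x_2,-\zeta)$, with
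\[
\xi,\zeta\ge0,\qquad x_2,y_1>0,\qquad x_2y_1\le\xi\zeta .
\]
Since both covers contain the core, $a_0+\xi\le a$ and $b_0+\zeta\le b$.

The first cover has $E_1=a_0+2y_1-\xi$, and the second has $E_1'=b_0+2x_2-\zeta$. If $x_2+y_1\le\xi+\zeta$, these sum to at most $t$, and we are done.

Suppose that $x_2+y_1>\xi+\zeta$, and let $m=\min(\xi,\zeta)$. If both $x_2$ and $y_1$ exceeded $m$, we would have $x_2y_1>m(x_2+y_1-m)\ge\xi\zeta$. By symmetry, then, assume $x_2\le m$. The second cover has $E_1'\le b_0+\zeta\le b$. It also has $E_1=a_0+x_2\le a$ if $x_2\le a_0$, and $E_2=2x_2-\zeta\le x_2\le a$ otherwise. Its excess is at most $\min(a,b)\le t/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:alg}]
Try all $a,b\le3n$ and all cores listed by Lemma~\ref{l:core}. For each guess, run the constructions of Lemmas~\ref{l:cap}, \ref{l:cover} and \ref{l:route}, discarding the guess if a step fails. Return the shortest valid solution. The correct guess gives length at most $\frac52t+O(\gamma t)$, and we take $\gamma$ to be a small constant multiple of $\varepsilon$.
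\end{proof}

\section{Lower Bounds for Rubik Table Problems}\label{s:lb}
Sec.~\ref{s:tools} sets up a common form for the hard tables. Sec.~\ref{s:np} shows that it is hard to choose which lines to shuffle, and Sec.~\ref{s:ug} shows, under UGC, that it is hard to order them. Sec.~\ref{s:main} combines the two difficulties to reach $5/2$ under SSEH.

\subsection{Chains and Batches}\label{s:tools}
Our tables have a hub of order $d$, some \emph{main} lines, a special row $\rho$, a special column $\kappa$, and some \emph{private} lines. Further lines of fixed cells make the table square.

A \emph{chain} is a sequence of distinct cells $(z,s_1,\dots,s_\ell)$, where $z$ lies in the hub and the other cells lie on no hub line. The permutation $\pi$ consists of the cycles $z\to s_1\to\dots\to s_\ell\to z$ of disjoint chains. Such a cycle is realized by swapping $z$ with $s_1,\dots,s_\ell$ in this order. We call the swap with $s_i$ \emph{serving} $s_i$.

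A private line contains exactly one chain cell. Chain cells of $\rho$ lie in private columns, and those of $\kappa$ lie in private rows. We always have at most $d^2$ chains and fewer than $d$ chain cells in each main line. The hub cells of the chains are chosen arbitrarily.

Let $G$ be a set of main rows. A \emph{row batch} on $G$ serves any chosen chain cells in $G$ and up to $|G|$ chain cells in $\kappa$, at most one cell per chain. It costs at most $|G|+16d+2$ shuffles: shuffle $\kappa$ to bring the chosen items into distinct rows of $G$, apply Lemma~\ref{l:hub}, and undo the shuffle of $\kappa$. A \emph{column batch} is the transposed operation and can serve cells of $\rho$.

To keep the tables sparse, we place chain cells along a curve. For a prime $p>8$, let $\Gamma=\mathbb F_p^8$ and $v(\alpha)=(\alpha,\alpha^2,\dots,\alpha^8)$.

\begin{lemma}[Mixing]\label{l:mix}
For $g,g':\Gamma\to[0,1]$, nonzero $c\in\mathbb F_p$, and independent uniform $x\in\Gamma$ and $\alpha\in\mathbb F_p$,
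\[
\mathbb E\,g(x)g'(x+cv(\alpha))\ge\mathbb Eg\cdot\mathbb Eg'-7/\sqrt p .
\]
\end{lemma}
\begin{proof}
Weil's bound \cite{Weil} states that $|\sum_\alpha e^{2\pi\mathrm i f(\alpha)/p}|\le(\deg f-1)\sqrt p$ for a polynomial $f$ with $1\le\deg f<p$. Hence $|\mathbb E\,\chi(cv(\alpha))|\le7/\sqrt p$ for every nontrivial character $\chi$ of $\Gamma$. Expand $g$ and $g'$ in characters. By Cauchy--Schwarz and Parseval, the nontrivial characters contribute at most $7/\sqrt p$ in absolute value.
\end{proof}

\subsection{NP-Hardness of \lrt{} and \crt}\label{s:np}
\begin{theorem}[Exact minimization]\label{t:np}
Both \lrt{} and \crt{} are NP-hard.
\end{theorem}
\begin{proof}
Given a bipartite graph with parts $U,U'$ and integers $a\le|U|$, $b\le|U'|$, it is NP-hard to decide whether some vertex cover has at most $a$ vertices in $U$ and at most $b$ in $U'$. This follows from the balanced biclique problem \cite{John} by complementing the edges.

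Let $q=|U|+|U'|$. Take the least prime $p>784q^4$, and put $M=p^8$ and $d=p^5$. The main rows are $U\times\Gamma$ and the main columns are $U'\times\Gamma$. Create a chain $(z,s)$ for each cell $s=((u,x),(u',x+v(\alpha)))$ with $uu'$ an edge, for $aM$ cells of $\kappa$, and for $bM$ cells of $\rho$.

If the vertex cover exists, enlarge its parts to sizes exactly $a$ and $b$. One row batch and one column batch then realize $\pi$, using at most $(a+b)M+32d+4<(a+b+\frac14)M$ shuffles.

Conversely, suppose that the colored version has a solution of length less than $(a+b+\frac14)M$. Column $\kappa$ holds $aM$ wrong items and row $\rho$ lacks $bM$ types, so there are at least $aM$ row shuffles and $bM$ column shuffles. Hence there are fewer than $(a+\frac14)M$ and $(b+\frac14)M$, respectively. Choose the vertices for which more than a $1-\frac1{2q}$ fraction of the lines are shuffled. At most $a$ are chosen in $U$ and at most $b$ in $U'$. If an edge had no chosen endpoint, Lemma~\ref{l:mix} would give a misplaced cell on no shuffled line, because $(2q)^{-2}>7/\sqrt p$. The chosen vertices therefore form the required cover.
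\end{proof}

\subsection{A Factor of $2$ for \lrt{} under UGC}\label{s:ug}
\begin{theorem}[Hardness from UGC]\label{t:ug}
Assume UGC. For every $\varepsilon>0$, \lrt{} is NP-hard to approximate within $2-\varepsilon$.
\end{theorem}
\begin{proof}
Take a digraph from Theorem~\ref{t:sve}, with $\eta$ small and $q$ large. We may assume that it has no loops. Indeed, more than $\eta q$ looped vertices rule out a small feedback vertex set, and deleting at most $\eta q$ of them at most doubles $\eta$.

Take $M=q^6$ disjoint copies of the digraph, with one main row per vertex, and put $d=q^4$. For each vertex $u$, create a chain $(z,s)$ with $s$ in row $u$. For each arc $uu'$, create a chain $(z,s,s')$ with $s$ in row $u$ and $s'$ in row $u'$. All these cells $s,s'$ lie in private columns.

Suppose there is a feedback vertex set of size at most $\eta q$. Perform one batch on all its copies, then one batch on the copies of each other vertex in topological order, and then one more batch on the copies of the feedback vertex set. Serve each cell $s$ at the first opportunity and each $s'$ at the last. This takes at most $(1+\eta)qM+O(qd)$ shuffles.

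In the other case, consider any solution. Charge to $u$ the shuffles of row $u$ and of the private columns of its chain cells. Every vertex is charged at least once. If $uu'$ is an arc and both ends are charged exactly once, the shuffle charged to $u$ must precede the one charged to $u'$. The vertices charged once thus induce an acyclic graph, so the solution has length at least $(2-\eta)qM$.
\end{proof}

\subsection{A Factor of $5/2$ for \lrt{} under SSEH}\label{s:main}
\begin{theorem}[Hardness from SSEH]\label{t:main}
Assume SSEH. For every $\varepsilon>0$, it is NP-hard to approximate \lrt{} within $5/2-\varepsilon$, and to approximate \crt{} within $3/2-\varepsilon$.
\end{theorem}

Fix $0<\delta<1/10$, a prime $k\ge1/\delta$, and $\eta=\delta/2^{k+3}$. Let $W$ be the collection of hyperedges of an instance from Theorem~\ref{t:man}. Write $e\sim f$ if $e$ and $f$ intersect, and put $\omega=\lceil(\frac12-\eta)|W|\rceil$.

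In the Yes case, there are disjoint $W_0,W_1\subseteq W$ of size $\omega$ with no related pair between them. In the No case, any two subsets of $W$ of density greater than $\eta$ have a related pair between them, because each covers more than half of the vertices.

Call $(e,f,e',f')\in(W^k)^4$ a \emph{pattern} if
\[
f_j\sim e_j\sim e'_{j+1}\sim f'_{j+1}\qquad\text{for all }j\in\mathbb Z_k .
\]
Let $p$ be the least prime exceeding both $|W|^{4k}$ and a sufficiently large constant depending on $\delta$ and $k$. Give the patterns distinct nonzero tags in $\mathbb F_p$. The main rows and the main columns are each indexed by $W^k\times\Gamma$, so there are $N=|W|^kp^8$ of each. We create two kinds of chains.

\medskip\noindent\emph{Short chains.} Take a pattern $(e,f,e',f')$ with tag $\alpha_4$, a point $x\in\Gamma$, and elements $\alpha_1,\alpha_2,\alpha_3$ such that $0,\alpha_1,\dots,\alpha_4$ are distinct. Write $v_i=v(\alpha_i)$ and $y=x+3v_3+4v_4$. For each such choice, create a chain $(z,s,s')$ with
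\[
s=\big((e,x-v_1),\,(f,y+2v_2)\big),\qquad s'=\big((e',x+v_1),\,(f',y-2v_2)\big).
\]
The cells $s$ and $s'$ share neither a row nor a column.

These chains are disjoint. For either cell, the $\Gamma$-coordinate of its column minus that of its row is $\pm(v_1+2v_2)+3v_3+4v_4$. Any eight vectors $v(\alpha)$ with distinct nonzero $\alpha$ are linearly independent, by the Vandermonde determinant. Since $\pm1,\pm2,3,4$ are distinct in $\mathbb F_p$, the cell determines the sign and every $\alpha_i$. It therefore determines the pattern and $x$.

\medskip\noindent\emph{Long chains.} Put $m=\omega^kp^8$, $K=2^{k-1}-1$, and $L=Km$. Create $m$ chains $(z,s_1,\dots,s_{2K})$ whose cells $s_i$ lie in $\kappa$ for odd $i$ and in $\rho$ for even $i$. Each of $\kappa$ and $\rho$ then has $L$ chain cells. Exactly $L$ items travel from $\kappa$ to $\rho$, and $L-m$ travel from $\rho$ to $\kappa$. Our parameters give
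\begin{equation}\label{e:L}
L-m\ge(\tfrac12-2^{1-k})(1-2\eta)^kN\ge(\tfrac12-\delta)N .
\end{equation}

There are fewer than $p^{12}+m$ chains, and each main line has fewer than $2p^4$ chain cells. We may therefore take $d=2p^6$. The table can be constructed in polynomial time.

\begin{lemma}[A short solution in the Yes case]\label{l:yes}
In the Yes case, $\pi$ can be realized with at most $(1+10\delta)N$ shuffles.
\end{lemma}
\begin{proof}
A main line $(e,x)$ has \emph{signature} $u\in\{0,1\}^k$ if $e_j\in W_{u_j}$ for all $j$. Each signature belongs to exactly $m$ rows and $m$ columns. Call a main line \emph{exceptional} if it has no signature or a constant one. There are $N-2L$ exceptional rows and equally many exceptional columns. By \eqref{e:L}, $0\le N-2L\le2\delta N$.

Since $k$ is prime, the $2K$ nonconstant signatures fall into rotation classes of size $k$. The number of classes is even because $k$ is odd. Assign half of the classes to rows and half to columns. List each class as $u^0,u^1,\dots,u^k=u^0$, where $u^{i+1}_{j+1}=u^i_j$. The class gives $k+1$ successive batches, one on the $m$ lines of the assigned kind with each listed signature.

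Concatenate the row batches, concatenate the column batches, and interleave the two sequences alternately, starting with rows. The first $2K$ batches of this interleaving serve the long chains, one cell of each chain per batch. Before the interleaving, add a batch on the exceptional rows and a batch on the exceptional columns. Add the same two batches at the end.

Consider a short chain $(z,s,s')$. If $s$ lies on an exceptional line, serve it in an opening batch. Otherwise its row and column have the same signature, since $f_j\sim e_j$ for all $j$. Serve it in the first batch with that signature. Similarly, serve $s'$ in a closing batch if it lies on an exceptional line, and otherwise in the last batch with its signature.

If either cell lies on an exceptional line, then $s$ is served before $s'$. If neither does, the relations $e_j\sim e'_{j+1}$ show that their signatures are $u^i$ and $u^{i+1}$ in one class, for some $0\le i<k$. Again $s$ is served first. Thus $\pi$ is realized. The number of shuffles is at most
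\[
2L(1+1/k)+8\delta N+O(2^kd)\le(1+10\delta)N,
\]
because $d=2p^6$, $N\ge p^8$, and $p$ is large.
\end{proof}

In the No case, short chains connect any two large rectangles of the table.

\begin{lemma}[Large rectangles are connected]\label{l:rect}
In the No case, let $X,X'$ be sets of main rows and $Y,Y'$ sets of main columns, each of size at least $\delta N$. Then some short chain has $s\in X\times Y$ and $s'\in X'\times Y'$.
\end{lemma}
\begin{proof}
First, any four subsets $S_1,\dots,S_4\subseteq W$ of density greater than $2\eta$ contain elements $g_i\in S_i$ with $g_1\sim g_2\sim g_3\sim g_4$. Indeed, at most $\eta|W|$ elements have no neighbor in $S_1$, so more than $\eta|W|$ elements of $S_2$ have one. Likewise, more than $\eta|W|$ elements of $S_3$ have a neighbor in $S_4$. These two subsets have a related pair between them.

We also use an averaging fact. If a subset of a product has density at least $\beta$, then at least a $\beta/2$ fraction of the values of a given coordinate have fibers of density at least $\beta/2$.

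For each of $X,Y,X',Y'$, keep the tuples in $W^k$ whose fiber in $\Gamma$ has density at least $\delta/2$. This gives four subsets of $W^k$ of density at least $\delta/2$. We build a pattern from them in $k$ steps. Step $j$ fixes $f_j,e_j,e'_{j+1},f'_{j+1}$, one coordinate in each subset. Before step $j$, the four remaining fibers have density at least $\delta/2^j$. In each subset, the values that leave a fiber of density at least $\delta/2^{j+1}$ have density at least $\delta/2^{k+1}>2\eta$. By the first paragraph, we can choose such values with the required relations. After $k$ steps we have a pattern $(e,f,e',f')$ whose fibers $X_e,Y_f,X'_{e'},Y'_{f'}\subseteq\Gamma$ all have density at least $\delta/2$.

Define
\begin{align*}
g(x)&=\Pr_{\alpha_1}\,[\,x-v_1\in X_e,\ x+v_1\in X'_{e'}\,],\\
g'(y)&=\Pr_{\alpha_2}\,[\,y+2v_2\in Y_f,\ y-2v_2\in Y'_{f'}\,].
\end{align*}
By Lemma~\ref{l:mix}, both have mean at least $\delta^2/4-7/\sqrt p$. Applying the lemma to $g$ and a translate of $g'$ gives
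\[
\mathbb E_{x,\alpha_3}\,g(x)\,g'(x+3v_3+4v_4)\ge(\delta^2/4-7/\sqrt p)^2-7/\sqrt p .
\]
For large $p$ this exceeds $9/p$, which bounds the probability that $0,\alpha_1,\dots,\alpha_4$ are not distinct. Some admissible choice therefore gives the required chain.
\end{proof}

\begin{lemma}[All solutions are long in the No case]\label{l:no}
In the No case, $\pi$ requires at least $(\frac52-3\delta)N$ shuffles, and its colored version requires at least $(\frac32-2\delta)N$.
\end{lemma}
\begin{proof}
Say that a sequence of shuffles \emph{sweeps the rows} if it shuffles more than $(1-\delta)N$ distinct main rows. Define sweeping the columns likewise. Every solution, even of the colored version, sweeps the rows or the columns. Otherwise Lemma~\ref{l:rect} gives a misplaced cell $s$ on no shuffled line.

Row $\rho$ lacks the $L$ types of its private columns, and column $\kappa$ holds $L$ wrong items. Hence every solution has at least $L$ column shuffles and at least $L$ row shuffles. Its length is thus at least $(1-\delta)N+L$, and \eqref{e:L} gives the colored bound.

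Now take a labeled solution. Split it into its shortest prefix that sweeps the rows or the columns, and the remaining suffix. We claim that the suffix also sweeps the rows or the columns. Suppose not. Let $X,Y$ be the main rows and columns not shuffled before the last step of the prefix, and let $X',Y'$ be those not shuffled after that step. All four sets have size at least $\delta N$. By Lemma~\ref{l:rect}, some item has source $s\in X\times Y$ and target $s'\in X'\times Y'$. It must go from $s$ to $s'$ in that single step. This is impossible, since the two cells share no line.

For each of the two parts, fix a kind of line that it sweeps. Call its shuffles of main lines of that kind \emph{regular}. There are more than $2(1-\delta)N$ regular shuffles. We show that there are at least $L-m$ others.

If the two kinds agree, then the shuffles of the other kind are not regular, and there are at least $L$ of them.

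Suppose next that the prefix sweeps the rows and the suffix sweeps the columns. Consider one of the $L-m$ items that travel from $\rho$ to $\kappa$. If it leaves row $\rho$ during the prefix, charge it to a column shuffle of the prefix that takes it out. Otherwise, charge it to a row shuffle that brings it into column $\kappa$. That shuffle either belongs to the suffix or is a shuffle of $\rho$ itself. In every case the charged shuffle is not regular. No shuffle is charged twice, because a column shuffle takes at most one item out of $\rho$ and a row shuffle brings at most one item into $\kappa$.

If the prefix sweeps the columns and the suffix sweeps the rows, apply the transposed argument to the items that travel from $\kappa$ to $\rho$.

In all cases the length is at least $2(1-\delta)N+L-m\ge(\frac52-3\delta)N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Lemmas~\ref{l:yes} and \ref{l:no}, an approximation ratio below $(\frac52-3\delta)/(1+10\delta)$ for \lrt, or below $(\frac32-2\delta)/(1+10\delta)$ for \crt, distinguishes the two cases of Theorem~\ref{t:man}. Take $\delta$ small in terms of $\varepsilon$.
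\end{proof}

\section{Conclusion and Discussion}\label{s:con}
Minimizing the number of shuffles for a Rubik Table is NP-hard, as Szegedy and Yu suspected. Their matching method can nevertheless be extended to come within $5/2+\varepsilon$ of the optimum on every table. For labeled tables, no polynomial-time method improves on the constant $5/2$ unless SSEH fails or $\mathrm P=\mathrm{NP}$. Several questions remain.

\textbf{The colored threshold.} Under the same assumptions, the threshold for \crt{} lies between $3/2$ and $5/2$, and we have not determined it. The two-pass argument of Lemma~\ref{l:no} does not apply, since a cell can be filled early with another item of the right type.

\textbf{Weaker assumptions.} Can the factor $5/2-\varepsilon$ be shown NP-hard without SSEH? The reduction needs only the hardness of the Yes and No conditions on the relation $\sim$ in Sec.~\ref{s:main}.

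\textbf{Running time.} The only step of the algorithm whose exponent depends on $\varepsilon$ is the enumeration of cores. It would be useful to avoid it, and to decide whether ratio exactly $5/2$ is achievable.

\textbf{Other tables.} The approximation thresholds of the fat and higher-dimensional Rubik Tables of \cite{SY} are open.

\end{document}
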